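# ON THE EXACT EVALUATION COMPLEXITY OF NONCONVEX COMPOSITE FUNCTION MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis, Gould, and Toint showed that an $\epsilon$-critical point of $f(x)+h(c(x))$, with $f$ and $c$ smooth and $h$ convex and Lipschitz, can be found in $\mathcal O(\epsilon^{-2})$ evaluations, as for a smooth objective. We determine the worst-case number of evaluations exactly. Let $L$ bound the combined Lipschitz constant of the problem, let $\Delta$ bound the initial objective gap, and let the dimensions be unrestricted. Then $\lceil 2L\Delta/\epsilon^2\rceil$ evaluations are necessary and sufficient to reach a point whose prox-gradient with weight $L$ has norm at most $\epsilon$. The lower bound holds for all randomized methods, already for $\ell_1$ and for $\ell_\infty$ fitting. With suitable fixed parameters, the first-order trust-region and quadratic regularization methods therefore cannot be improved by a single evaluation. For the unit-radius criticality measure, the $\ell_\infty$ norm, and $\epsilon\le L$, we show that the optimal constant lies between $3/2$ and $2$. Since the constant for smooth problems is known to be at most $3\sqrt3/4<1.3$, nonsmoothness strictly increases the complexity in both cases.

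**Key words.** composite optimization, lower complexity bounds, minimax optimality, trust-region methods, quadratic regularization, exact penalty methods

**AMS subject classifications.** 90C26, 90C30, 90C60, 68Q25

## 1. Introduction.

This paper concerns the cost of finding an approximate critical point of

$$\Phi_h(x)=f(x)+h(c(x)),\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and possibly nonconvex, and $h$ is a known convex function. One *evaluation* returns $f$, its gradient $g$, $c$, and its Jacobian $J$ at a chosen point. All other computation is free. We write $L_g$, $L_J$, and $L_h$ for Lipschitz constants of $g$, $J$, and $h$, and we let $L\ge L_g+L_hL_J$. The initial objective gap is at most $\Delta$.

Cartis, Gould, and Toint [4] proved that a trust-region method and a quadratic regularization method each reach an $\epsilon$-critical point of (1.1) in $\mathcal O(\epsilon^{-2})$ evaluations. This is also the order for smooth problems, where it is sharp for steepest descent [3] and, by the work of Carmon, Duchi, Hinder, and Sidford [2], for every method. With the regularization weight fixed at $L$, the argument gives the explicit bound $2L\Delta/\epsilon^2$; see Nesterov [10] and Drusvyatskiy and Paquette [7].

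Two questions remain. Can another method improve on this bound? And is the composite problem exactly as hard as the smooth one, or only as hard up to a constant factor? Smooth examples cannot settle either question, because Abbaszadehpeivasti, de Klerk, and Zamani [1] showed that a gradient method achieves the constant $3\sqrt3/4$ in place of $2$. Nonsmoothness is known to raise the order of the complexity when only subgradients of a weakly convex objective are available [9], but an evaluation of (1.1) reveals much more than a subgradient.

We prove that, in unrestricted dimension, the complexity is exactly

$$\left\lceil 2L\Delta/\epsilon^2\right\rceil\tag{1.2}$$

for each of three criticality tests. These are based on the prox-gradient with weight $L$ and on the two model decreases used in [4], taken with weight $L$ and with radius $\epsilon/L$. With one evaluation fewer, every randomized method fails on some problem with probability arbitrarily close to one. The hard problems have $f=0$ and $h=\|\cdot\|_1$ or $h=\|\cdot\|_\infty$, with $L_J$ measured in the same norm.

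The algorithms in [4] are stopped by a fourth test, which uses radius one. For this test we do not obtain the exact constant. For the $\ell_\infty$ norm and $\epsilon\le L$, we place it in $[3/2,2]$, which still separates it from the smooth constant.

Exact complexities are known for smooth convex and strongly convex minimization [5, 6]. For nonconvex problems, the sharp constants in [1] concern one particular method, while the bound in [2] holds up to a numerical factor. The recent lower bounds of Yudin and Gasnikov [12] for nonlinear systems concern methods that move in the span of the Jacobian rows seen so far. We know of no earlier result that gives the complexity of (1.1) exactly.

The example behind (1.2) is built from

$$F(t)=\tfrac12\|t\|^2-t_1-\sum_{k=1}^{N-1}\min\{t_{k+1},(t_k)_+^2\},\tag{1.3}$$

where $(\cdot)_+=\max\{\cdot,0\}$. Its coupling resembles that of Nesterov's nonsmooth Chebyshev–Rosenbrock function [8]. If a gradient step of length $\|g\|/L$ decreases a smooth function by only the guaranteed amount, then it ends at a stationary point. The function (1.3) escapes this restriction because one smooth piece determines the step and a different piece limits the decrease.

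We use the established technique of a chain whose randomly placed variables can be found only one at a time [2, 11]. The usual random rotation does not suffice here, since the Jacobian displays every linear piece of (1.3). We instead hide each variable among many visible copies.

Section 2 defines the tests and recalls the upper bound. Section 3.1 analyzes two chains, section 3.2 conceals them, and section 3.3 derives the main results. Section 4 applies these results to the exact penalty algorithm of [4], and section 5 discusses their scope.

## 2. Criticality tests and an upper bound.

The norm $\|\cdot\|$ is Euclidean, while $\mathbb R^m$ carries an arbitrary norm $|\cdot|$. We take $x_0=0$ and make the following assumptions.

**AF.1** The functions $f$ and $c$ are differentiable and, for all $x$, $x'$, and $s$,
$$\|g(x)-g(x')\|\le L_g\|x-x'\|,\qquad |(J(x)-J(x'))s|\le L_J\|x-x'\|\,\|s\|.$$

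**AH.1** The function $h$ is convex and $L_h$-Lipschitz with respect to $|\cdot|$.

**AB.1** $L_g+L_hL_J\le L$ and $\Phi_h(0)-\inf\Phi_h\le\Delta$.

For given $L,\Delta>0$, let $\mathcal P$ be the class of these problems in all dimensions. Let $\mathcal P_1$ and $\mathcal P_\infty$ be the subclasses in which $f=0$ and $h=|\cdot|$ is the $\ell_1$ or the $\ell_\infty$ norm, respectively. Let $\mathcal P_0$ be the smooth subclass, in which $h=0$.

The convex model $l(x,s)=f(x)+g(x)^Ts+h(c(x)+J(x)s)$ satisfies

$$\Phi_h(x+s)\le l(x,s)+\tfrac L2\|s\|^2.\tag{2.1}$$

Let $s(x)$ minimize the right-hand side, so that $-Ls(x)$ is the prox-gradient. Define

$$\Psi^{\rm reg}(x)=l(x,0)-l(x,s(x))-\tfrac L2\|s(x)\|^2,\qquad \Psi(x,r)=l(x,0)-\min_{\|s\|\le r}l(x,s).$$

These are the model decreases in [4, (2.22) and (2.5)]. For $\epsilon>0$, we consider the tests

$$\begin{aligned}&\textbf{T1:}\quad \Psi^{\rm reg}(x)\le \epsilon^2/(2L), &\qquad&\textbf{T2:}\quad \Psi(x,\epsilon/L)\le\epsilon^2/L,\\ &\textbf{T3:}\quad L\|s(x)\|\le\epsilon, &&\textbf{T4:}\quad \Psi(x,1)\le\epsilon.\end{aligned}$$

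Each reduces to $\|g(x)\|\le\epsilon$ when $h=0$.

**LEMMA 2.1.** *T1 implies T2, and T2 implies T3. If $\epsilon\le L$, then T2 also implies T4.*

*Proof.* Let $r=\epsilon/L$. The first implication follows from $\Psi(x,r)\le\Psi^{\rm reg}(x)+Lr^2/2$.

For the second, let $s=s(x)$. Since $-Ls$ is a subgradient of $l(x,\cdot)$ at $s$, we have $l(x,0)-l(x,s)\ge L\|s\|^2$. If $\|s\|>r$, convexity then gives $\Psi(x,r)\ge rL\|s\|>\epsilon^2/L$.

Finally, convexity gives $\Psi(x,1)\le\Psi(x,r)/r$ when $r\le1$. □

A *method* knows $n$, $m$, $h$, $L$, $\Delta$, and $\epsilon$. It selects each evaluation point as an arbitrary measurable function of the earlier answers and a random seed. For a class $\mathcal C$, let $\mathcal N_j(\mathcal C)$ be the least $N$ for which some method has the following property: on every problem in $\mathcal C$, with probability at least $1/2$, one of its first $N$ evaluation points passes test T$j$.

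The two methods of [4], with their parameters held fixed, are as follows.

> **Algorithm 2.1: Fixed-parameter minimization of $\Phi_h$.**
>
> **Step 0: Initialization.** Choose variant QR or TR. Set $x_0=0$ and $k=0$.
>
> **Step 1: Evaluation.** Evaluate the problem at $x_k$. Stop if the required test holds.
>
> **Step 2: Step calculation.** For QR, set $s_k=s(x_k)$. For TR, let $s_k$ minimize $l(x_k,s)$ over $\|s\|\le\epsilon/L$.
>
> **Step 3: Update.** Set $x_{k+1}=x_k+s_k$, increase $k$ by one, and go to Step 1.

**THEOREM 2.2** (see [4, 7, 10]). *On every problem in $\mathcal P$, variant QR reaches a point passing T1, and variant TR a point passing T2, within $\lceil2L\Delta/\epsilon^2\rceil$ evaluations.*

*Proof.* By (2.1), a step from a point that fails the relevant test decreases $\Phi_h$ by more than $\epsilon^2/(2L)$. If the first $N$ points all fail, then $N<2L\Delta/\epsilon^2$. □

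## 3. Lower bounds on the evaluation complexity.

### 3.1. Two chains.

Fix $N\ge1$. Let $\mathbf 1\in\mathbb R^N$ be the vector of ones, and let $\mathcal B=\{b\in\{0,1\}^N:b_1=1\}$. We use families of functions $q_b:\mathbb R^N\to\mathbb R$, $b\in\mathcal B$, with two properties.

**AQ.1** Each $q_b$ is convex, nondecreasing in every variable, and positively homogeneous of degree two, and has a $2$-Lipschitz gradient. Moreover, $q_{\mathbf 1}=0$.

**AQ.2** For each $j$, on the set where $t_j,\dots,t_N\le0$, the value $q_b(t)$ depends only on $b_1,\dots,b_j$ and $t_1,\dots,t_j$.

By AQ.1, $q_b$ and its gradient vanish on the nonpositive orthant. Hence

$$0\le q_b(t)\le\|t_+\|^2,\qquad \nabla q_b(t)\ge0,\qquad \|\nabla q_b(t)\|\le2\|t_+\|.\tag{3.1}$$

Given such a family, we define

$$F_b(t)=\tfrac12\|t\|^2-b^Tt-q_b(t),\qquad \ell(t,u)=\max_{b\in\mathcal B}\{F_b(t)+\nabla F_b(t)^Tu\}.$$

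Our first family is

$$q_b(t)=\sum_{k=1}^{N-1}(1-b_{k+1})(t_k)_+^2.\tag{3.2}$$

It satisfies AQ.1 and AQ.2, and $\max_bF_b$ is the function (1.3). This function falls at most $N/2$ below its value at the origin. Nevertheless, its regularized step has length at least one wherever the last variable is nonpositive.

**LEMMA 3.1.** *Let $q_b$ be given by (3.2), and let $t_N\le0$. Then the minimizer $u$ of $\ell(t,u)+\frac12\|u\|^2$ satisfies $\|u\|\ge1$.*

*Proof.* Put $\xi=t_+$, $z=t+u$, and $p_k=\xi_k^2+2\xi_ku_k$. Then

$$\ell(t,u)=\tfrac12\|t\|^2+t^Tu-z_1-\sum_{k=1}^{N-1}\min\{z_{k+1},p_k\}.$$

The optimality conditions provide weights $\beta_1,\dots,\beta_{N-1}\in[0,1]$ on the second entries of these minima. With $\beta_0=\beta_N=0$, they satisfy

$$z_k=1-\beta_{k-1}+2\beta_k\xi_k,\qquad\text{and}\qquad \beta_k>0\ \Longrightarrow\ p_k\le z_{k+1}.\tag{3.3}$$

Let $v=z-\xi$. If $t_k\ge0$, then $v_k=u_k$. Otherwise $0\le v_k=z_k\le u_k$. Thus $\|v\|\le\|u\|$. In both cases $p_k=2\xi_kz_k-\xi_k^2$, so (3.3) gives

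$$v_k^2=z_k^2-p_k=(1-\beta_{k-1})z_k+\beta_k\xi_k^2-(1-\beta_k)p_k.$$

Let $j\le N$ be the largest index with $\beta_{j-1}=0$. For $j\le k<N$ we have $\beta_k>0$, and therefore

$$v_k^2\ge(1-\beta_{k-1})z_k-(1-\beta_k)z_{k+1}.$$

Since $\xi_N=0$, we also have $v_N^2=(1-\beta_{N-1})z_N$. Summing from $j$ to $N$ gives $\|v\|^2\ge z_j\ge1$. □

Test T4 uses the model over distances much longer than a step, so pieces that are far from active also matter. For this test we bound every convex combination of the gradients. For $b\ne\mathbf 1$, let $\nu=\nu(b)$ be the least index with $b_{\nu+1}=0$, and set

$$q_b(t)=\tfrac12(t_\nu)_+^2+\tfrac14\sum_{k=\nu}^{N-1}(t_k+t_{k+1})_+^2,\qquad q_{\mathbf 1}=0.\tag{3.4}$$

The Lipschitz bound in AQ.1 follows from $u_\nu^2+\frac12\sum_{k=\nu}^{N-1}(u_k+u_{k+1})^2\le2\|u\|^2$. The rest of AQ.1, and AQ.2, are immediate.

**LEMMA 3.2.** *Let $q_b$ be given by (3.4), and let $t_N\le0$. Then every convex combination of the vectors $\nabla F_b(t)$ has norm at least $\sqrt3/2$.*

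*Proof.* Let $-u$ be such a combination. For $0\le k<N$, let $\beta_k$ be the total weight of those $b\ne\mathbf 1$ with $\nu(b)\le k$. Then $0=\beta_0\le\dots\le\beta_{N-1}\le1$. Since $b_k=0$ implies $\nu(b)<k$,

$$u_k\ge1-\beta_{k-1}-t_k+\tfrac12\beta_{k-1}(t_{k-1}+t_k)_++(\beta_k-\beta_{k-1})(t_k)_++\tfrac12\beta_k(t_k+t_{k+1})_+.\tag{3.5}$$

The term containing $t_{k-1}$ is omitted for $k=1$, and the last two terms are omitted for $k=N$. We shall combine these inequalities with positive weights $w_k$.

Let $j\le N$ be the largest index with $\beta_{j-1}=0$. Starting from $w_j=1$ and $e_{j-1}=0$, define

$$e_k=(\tfrac98-\beta_k)w_k,\qquad w_{k+1}=\max\{e_k,\ 2e_k/\beta_k-w_k\}.$$

Stop at the first index $p\ge j$ for which $t_p\le0$ or $w_p=e_{p-1}$. Such an index exists because $t_N\le0$. By construction,

$$0<e_k\le\tfrac12\beta_k(w_k+w_{k+1})\qquad\text{and}\qquad e_k\le w_{k+1}.\tag{3.6}$$

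Call the step from $k$ to $k+1$ *regular* if $w_{k+1}>e_k$. Only the last step can fail to be regular. For a regular step, the middle inequality in (3.6) is an equality, $v:=3-4\beta_k$ is positive, and

$$\alpha:=1-\beta_k=\frac{1+v}4,\qquad \omega:=\frac{w_k}{w_{k+1}}=\frac1v-\frac13.$$

Let $\kappa=0.897$. The arithmetic–geometric mean inequality gives

$$\beta_k(1-\omega)=\frac14\Big(5-\frac3v-\frac{4v}3\Big)\le\frac14,\tag{3.7}$$

$$\alpha+\kappa\omega\ge\frac14+\sqrt\kappa-\frac\kappa3\ge\kappa,\tag{3.8}$$

$$\alpha^2+2\kappa\alpha\omega=\frac{(1+v)^2}{16}+\frac\kappa6\Big(\frac3v+2-v\Big)\ge0.1755\,v+\frac{0.4485}v+0.2015\ge0.762.\tag{3.9}$$

In (3.9) we also used $v^2\ge3.2v-2.56$.

Put $S_k=\sum_{i=j}^k(1-\beta_{i-1})w_i$. We multiply (3.5) by $w_k$, sum over $j\le k\le p$, and apply (3.6) to the terms containing $(t_k+t_{k+1})_+$. This yields

$$\sum_{k=j}^pw_ku_k\ge S_p+\sum_{k=j}^{p-1}\big[(\tfrac18-\beta_{k-1})w_k+e_{k-1}\big]t_k+(e_{p-1}-w_p)t_p.$$

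The last term is nonnegative by the stopping rule and (3.6). For $j\le k<p$ we have $t_k>0$. The bracket equals $1/8$ for $k=j$, and for $k>j$ it is nonnegative by (3.7) applied to the preceding step. Consequently,

$$\|u\|^2\sum_{k=j}^pw_k^2\ge S_p^2.\tag{3.10}$$

Since $S_j=w_j=1$ and $S_{k+1}=S_k+(1-\beta_k)w_{k+1}$, induction using (3.8) and (3.9) shows that

$$S_k\ge\kappa w_k\qquad\text{and}\qquad S_k^2\ge0.762\sum_{i=j}^kw_i^2$$

at every index $k$ reached by regular steps. If this includes $p$, the result follows from (3.10).

Otherwise $w_p=(\alpha+\frac18)w_{p-1}$, where $\alpha=1-\beta_{p-1}$. As $2\kappa\ge\frac32$,

$$S_p^2-S_{p-1}^2-\tfrac34w_p^2\ge\tfrac32\alpha w_{p-1}w_p-\tfrac34w_p^2=\tfrac34(\alpha^2-\tfrac1{64})w_{p-1}^2\ge-\tfrac3{256}w_{p-1}^2.$$

Since $0.762-\frac34>\frac3{256}$, we obtain $S_p^2\ge\frac34\sum_{k=j}^pw_k^2$, and (3.10) again gives the result. □

### 3.2. Concealing a chain among decoy variables.

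Let $n=Nd$, and write the coordinates of $x\in\mathbb R^n$ as $x_{k,i}$, where $1\le k\le N$ and $1\le i\le d$. A secret vector $\iota\in\{1,\dots,d\}^N$ selects one coordinate at each level $k$. Let $E$ be the $n\times N$ matrix for which $E^Tx=(x_{k,\iota_k})_{k=1}^N$. For $0<\eta<1/\sqrt N$, set

$$\tau(x)=E^Tx-\eta(1+\|x\|)\mathbf 1,\qquad \zeta=\eta\sqrt N,\qquad \Lambda=1+6\zeta.$$

The term $\eta\|x\|$ prevents a method from testing all coordinates with a single distant point.

Let $\mathcal A$ consist of the vectors $a\in\{0,1\}^n$ whose first level has a one in position $\iota_1$ and zeros elsewhere. We label these vectors by their entries at levels $2,\dots,N$, so the labels do not depend on $\iota$. For $a\in\mathcal A$ and $b=E^Ta$, define

$$\varphi_a(x)=\tfrac12\|x\|^2-a^Tx-q_b(\tau(x)),\qquad l_a(x,s)=\varphi_a(x)+\nabla\varphi_a(x)^Ts.$$

Let $\Phi=\max_a\varphi_a$ and $l^\circ=\max_al_a$. With $a^*=E\mathbf 1$, we have

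$$\Phi(0)=0,\qquad \Phi(x)\ge\varphi_{a^*}(x)=\tfrac12\|x-a^*\|^2-\tfrac N2.\tag{3.11}$$

Note that $\|\tau(x)_+\|\le(1-\eta)\|x\|$, and that $q_b(\tau(x))$ vanishes near $x=0$. By (3.1),

$$\nabla\varphi_a(x)=(1+\pi_a)x-a-E\nabla q_b(\tau),\qquad \pi_a=\frac{\eta\,\mathbf 1^T\nabla q_b(\tau)}{\|x\|}\in[0,2\zeta],\tag{3.12}$$

where $\tau=\tau(x)$ and $\pi_a=0$ at $x=0$.

We first express $\Phi$ as the objective of a fitting problem.

**LEMMA 3.3.** *Let $R>0$. Use either family with $|\cdot|=\|\cdot\|_\infty$, or the family (3.2) with $|\cdot|=\|\cdot\|_1$. Then there are a constant $C$ and a map $c$, satisfying AF.1 with $L_J=\Lambda$, such that*

$$|c(x)+J(x)s|=l^\circ(x,s)+C\qquad\text{for all }x\text{ and all }\|s\|\le R.\tag{3.13}$$

*Each component of $c$ is a constant plus a linear combination of the $\varphi_a$, with the constant and the coefficients independent of $\iota$. In the $\ell_1$ case, $m\le n$.*

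*Proof.* For $x\ne0$, let $\hat x=x/\|x\|$. The Jacobian $\tau'=E^T-\eta\mathbf 1\hat x^T$ has full row rank and norm at most $1+\zeta$. The gradient (3.12) is locally Lipschitz and, almost everywhere,

$$\nabla^2\varphi_a=I-\tau'^T\nabla^2q_b(\tau)\,\tau'+\pi_a(I-\hat x\hat x^T).$$

The eigenvalues of this matrix lie in $[1-2(1+\zeta)^2,\,1+2\zeta]\subset[-\Lambda,\Lambda]$. Thus $\nabla\varphi_a$ is $\Lambda$-Lipschitz, and $\|\nabla\varphi_a(x)\|\le\sqrt n+\Lambda\|x\|$.

By (3.1), $q_b(\tau)\le(1-\eta)\|x\|^2$. Hence, for all $a$, all $x$, and $\|s\|\le R$,

$$l_a(x,s)+l_{a^*}(x,s)\ge\eta\|x\|^2-2\sqrt n\|x\|-2R(\sqrt n+\Lambda\|x\|)\ge-2C,\tag{3.14}$$

where $C$ is a sufficiently large constant that does not depend on $\iota$.

For the $\ell_\infty$ norm, take $c=(\varphi_a+C)_{a\in\mathcal A}$. By (3.14), $-(l_a+C)\le l_{a^*}+C\le l^\circ+C$, which proves (3.13). The bound on $L_J$ holds component by component.

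For the $\ell_1$ norm, let $c_0$ be $C$ plus the average of all the $\varphi_a$. For $k\ge2$, let

$$c_{k,i}(x)=\begin{cases}\frac12\big(x_{k,i}-(\tau_{k-1}(x))_+^2\big)&\text{if }i=\iota_k,\\[2pt] \frac12x_{k,i}&\text{otherwise.}\end{cases}$$

Then $m=(N-1)d+1\le n$, and (3.2) gives

$$\varphi_a+C=c_0+\sum_{k=2}^N\sum_{i=1}^d(1-2a_{k,i})c_{k,i}.\tag{3.15}$$

In particular, each $c_{k,i}$ is half the difference of two of the $\varphi_a$. Moreover, $c_0-C$ is the average of $\varphi_{a^*}$ and the function with the complementary label. By (3.14), the linearization of $c_0$ is therefore nonnegative for $\|s\|\le R$. Maximizing the linearization of (3.15) over $a$ gives (3.13).

Finally, (3.15) shows that for every sign vector $y$, the function $y^Tc$ equals $\pm(\varphi_a+C)$ for some $a$. This proves the bound on $L_J$. □

The next two lemmas transfer the estimates of section 3.1 to $l^\circ$, with errors that do not depend on $d$.

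**LEMMA 3.4.** *Let $\varphi$ be a convex combination of the $\varphi_a$, and let $A\ge0$. If*

$$\|\nabla\varphi(x)\|\le1\qquad\text{and}\qquad\varphi(x)\ge\tfrac12\|x\|^2-A(1+\|x\|),$$

*then $\|x\|\le2A+4$.*

*Proof.* Let $\bar a\ge0$ and $\pi\in[0,2]$ be the corresponding combinations of the $a$ and the $\pi_a$. We average (3.12) and take the inner product with $\bar a$. Since $\nabla q_b\ge0$,

$$(1+\pi)\bar a^Tx\ge\|\bar a\|^2-\|\bar a\|\ge-\tfrac14,$$

so $\bar a^Tx\ge-\frac14$. Taking the inner product with $x$ instead, and using Euler's identity $\tau^T\nabla q_b(\tau)=2q_b(\tau)$, we find

$$\|x\|\ge x^T\nabla\varphi(x)=2\varphi(x)+\bar a^Tx-\pi\|x\|.$$

It follows that $\|x\|^2\le(2A+3)(1+\|x\|)$, which implies the result. □

**LEMMA 3.5.** *Let $R>0$. There is a constant $K$, depending only on $N$ and $R$, such that the following hold whenever $\tau_N(x)\le0$.*

(i) *For the family (3.2), the minimizer of $l^\circ(x,s)+\frac\Lambda2\|s\|^2$ has norm at least $1-K\sqrt\eta$.*

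(ii) *For the family (3.4),*
$$\Phi(x)-\min_{\|s\|\le R}l^\circ(x,s)\ge R\big(\sqrt3/2-K\eta\big).$$

*Proof.* All constants implied by $\mathcal O(\cdot)$ below depend only on $N$ and $R$.

(i) Let $s_\sigma$ minimize $l^\circ(x,s)+\frac\sigma2\|s\|^2$. Monotonicity of the subdifferential and the Cauchy–Schwarz inequality give

$$(\|s_1\|-\|s_\Lambda\|)(\Lambda\|s_\Lambda\|-\|s_1\|)\ge0,$$

whence $\|s_\Lambda\|\ge\|s_1\|/\Lambda$. It therefore suffices to prove that $\|s_1\|\ge1-\mathcal O(\sqrt\eta)$. We may assume that $\|s_1\|\le1$.

By optimality, some convex combination $\varphi$ of the $\varphi_a$ satisfies $\nabla\varphi(x)=-s_1$ and

$$\varphi(x)-\|s_1\|^2=l^\circ(x,s_1)\ge l_{a^*}(x,s_1)\ge\tfrac12\|x\|^2-(1+\sqrt N)(1+\|x\|).$$

Lemma 3.4 gives $\|x\|=\mathcal O(1)$.

Write $x=Et+x^\perp$ and $s=Eu+s^\perp$, where $E^Tx^\perp=E^Ts^\perp=0$. Then $\|t-\tau\|=\mathcal O(\eta)$, and (3.12) gives

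$$\begin{aligned}l_a(x,s)={}&F_b(\tau)+\nabla F_b(\tau)^Tu\\&+\tfrac12\|x^\perp\|^2+(x^\perp)^Ts^\perp-a^T(x^\perp+s^\perp)\\&+\tfrac12\|t\|^2-\tfrac12\|\tau\|^2+(t-\tau)^T(u-b)+\pi_ax^Ts.\end{aligned}$$

The last line is $\mathcal O(\eta)(1+\|s\|)$, uniformly in $a$. The first two lines depend on disjoint sets of entries of $a$, so they can be maximized separately. Thus, for some convex function $\ell^\perp$,

$$l^\circ(x,s)=\ell(\tau,u)+\ell^\perp(s^\perp)+\mathcal O(\eta)(1+\|s\|).$$

Let $s'$ minimize $\ell(\tau,u)+\ell^\perp(s^\perp)+\frac12\|s\|^2$. This problem separates, so $\|s'\|\ge1$ by Lemma 3.1. Adding the strong convexity inequalities at $s_1$ and $s'$ yields

$$\|s_1-s'\|^2\le\mathcal O(\eta)(2+\|s_1\|+\|s'\|)\le\mathcal O(\eta)(4+\|s_1-s'\|).$$

Hence $\|s_1-s'\|=\mathcal O(\sqrt\eta)$, as required.

(ii) By the minimax theorem, the left-hand side in (ii) equals

$$\Phi(x)-\varphi(x)+R\|\nabla\varphi(x)\|$$

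for some convex combination $\varphi$ of the $\varphi_a$. We may assume that this quantity is at most $R$. Then $\|\nabla\varphi(x)\|\le1$ and $\varphi(x)\ge\varphi_{a^*}(x)-R$, so Lemma 3.4 gives $\|x\|=\mathcal O(1)$.

By (3.12), $E^T\nabla\varphi(x)$ is then within $\mathcal O(\eta)$ of a convex combination of the vectors $\nabla F_b(\tau)$. Lemma 3.2 and $\Phi\ge\varphi$ complete the proof. □

It remains to show that each evaluation uncovers at most one level.

**LEMMA 3.6.** *Apply any method to the map $c$ of Lemma 3.3, with $\iota$ chosen uniformly at random. With probability at least $1-N/(d\eta^2)$, each of its first $N$ evaluation points $x$ satisfies $\tau_N(x)<0$.*

*Proof.* Call a pair $(k,i)$ *large at $x$* if $x_{k,i}\ge\eta(1+\|x\|)$. At most $\eta^{-2}$ pairs are large at any point.

Obtain $c^{[j]}$ from $c$ by replacing, in every term $q_b(\tau)$, the entries $b_{j+1},\dots,b_N$ by one and $\tau_{j+1},\dots,\tau_N$ by zero. This map depends only on $\iota_1,\dots,\iota_j$. If no pair $(k,\iota_k)$ with $k\ge j$ is large at $x$, then AQ.2 shows that $c=c^{[j]}$ near $x$.

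Fix the seed, and consider the auxiliary run in which the $j$th evaluation is answered using $c^{[j]}$. Its $j$th point $\bar x^j$ depends only on $\iota_1,\dots,\iota_{j-1}$. The probability that some $(k,\iota_k)$ with $k\ge j$ is large at $\bar x^j$ is therefore at most $1/(d\eta^2)$.

With probability at least $1-N/(d\eta^2)$, this happens for no $j\le N$. In that case, the true run and the auxiliary run coincide by induction, and $\tau_N(\bar x^j)<0$ for all $j\le N$. Averaging over the seed proves the lemma. □

### 3.3. The complexity bounds.

A change of scale now gives the main theorem.

**THEOREM 3.7.** *Let $L,\Delta,\epsilon>0$, let $\delta\in(0,1)$, and let $N$ be a positive integer.*

(i) *Suppose that $N<2L\Delta/\epsilon^2$. For every method, each of $\mathcal P_1$ and $\mathcal P_\infty$ contains a problem on which, with probability at least $1-\delta$, none of the first $N$ evaluation points passes T1, T2, or T3.*

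(ii) *Suppose that $N<\frac32L\Delta/\epsilon^2$. For every method, $\mathcal P_\infty$ contains a problem on which, with probability at least $1-\delta$, none of the first $N$ evaluation points passes T4.*

*The dimensions of these problems depend only on $L$, $\Delta$, $\epsilon$, $\delta$, and $N$.*

*Proof.* Let $\mu=\sqrt{2\Delta/(LN)}$. For (i), use the family (3.2) and $R=1$. For (ii), use the family (3.4) and $R=1/\mu$. The hypotheses say that $L\mu>\epsilon$ and $\frac{\sqrt3}2L\mu>\epsilon$, respectively. With $K$ from Lemma 3.5, we may therefore choose $\eta$ so small that, respectively,

$$L\mu(1-K\sqrt\eta)>\epsilon\qquad\text{or}\qquad\frac{L\mu}\Lambda\Big(\frac{\sqrt3}2-K\eta\Big)>\epsilon.\tag{3.16}$$

Now choose $d\ge N/(\delta\eta^2)$, take $c$ from Lemma 3.3, and consider the problem with $f=0$, $h=|\cdot|$, and inner map

$$\tilde c(x)=\frac{L\mu^2}\Lambda\,c(x/\mu).$$

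Its Jacobian is $L$-Lipschitz. By (3.11) and (3.13), its initial gap is at most $L\mu^2N/2=\Delta$. It therefore belongs to the required class.

The scaling does not depend on $\iota$. By Lemma 3.6, there is thus a fixed $\iota$ for which, with probability at least $1-\delta$, each of the first $N$ points $x$ has $\tau_N(x/\mu)<0$. Consider any such point.

In case (i), suppose that T3 holds. Then $\|s(x)/\mu\|\le\epsilon/(L\mu)<1=R$. By (3.13), $s(x)/\mu$ is a local, and hence the global, minimizer of $l^\circ(x/\mu,s)+\frac\Lambda2\|s\|^2$. Lemma 3.5(i) and (3.16) give $L\|s(x)\|>\epsilon$, a contradiction. Thus T3 fails, and T1 and T2 fail by Lemma 2.1.

In case (ii), (3.13), Lemma 3.5(ii), and (3.16) give

$$\Psi(x,1)\ge\frac{L\mu^2}\Lambda\cdot\frac1\mu\Big(\frac{\sqrt3}2-K\eta\Big)>\epsilon.\qquad\square$$

Combining this with Lemma 2.1 and Theorem 2.2 gives the result announced in section 1.

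**COROLLARY 3.8.** *For all $L,\Delta,\epsilon>0$ and $j\in\{1,2,3\}$,*

$$\mathcal N_j(\mathcal P)=\mathcal N_j(\mathcal P_1)=\mathcal N_j(\mathcal P_\infty)=\left\lceil\frac{2L\Delta}{\epsilon^2}\right\rceil.$$

*Variant QR of Algorithm 2.1 attains this value for all three tests, and variant TR attains it for T2 and T3. If $\epsilon\le L$, then*

$$\left\lceil\frac{3L\Delta}{2\epsilon^2}\right\rceil\le\mathcal N_4(\mathcal P_\infty)\le\mathcal N_4(\mathcal P)\le\left\lceil\frac{2L\Delta}{\epsilon^2}\right\rceil.$$

To compare with smooth minimization, we use the following result from [1]. If $g$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$, then the iteration $x_{k+1}=x_k-2g(x_k)/(\sqrt3L)$ satisfies

$$\min_{0\le k\le M}\|g(x_k)\|^2\le\frac{6\sqrt3\,L\Delta}{8M+3\sqrt3}.$$

Hence $\mathcal N_j(\mathcal P_0)\le\frac{3\sqrt3}4L\Delta/\epsilon^2+2$ for all four tests, and we obtain a strict separation.

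**COROLLARY 3.9.** *For fixed $L,\Delta>0$ and $j\in\{1,2,3\}$,*

$$\liminf_{\epsilon\to0}\frac{\mathcal N_j(\mathcal P_1)}{\mathcal N_j(\mathcal P_0)}\ge\frac8{3\sqrt3}>1.53,\qquad \liminf_{\epsilon\to0}\frac{\mathcal N_4(\mathcal P_\infty)}{\mathcal N_4(\mathcal P_0)}\ge\frac2{\sqrt3}>1.15.$$

## 4. Consequences for the exact penalty algorithm.

To minimize $f$ subject to $c(x)=0$, Algorithm 3.1 of [4] minimizes the functions $f+\rho_k|c|$ in turn, each until T4 holds. Write $\Psi_\rho$ and $\theta$ for the measure $\Psi(\cdot,1)$ associated with $f+\rho|c|$ and with $|c|$, respectively. The penalty parameter is raised only if the steering condition $\Psi_\rho\ge\xi\rho\theta$ fails, where $\xi\in(0,1)$ is fixed. Its initial value is at least $1/\xi$.

When $\rho_k\le\bar\rho$ for all $k$, the bound in [4, Theorem 3.2] is $\mathcal O(\bar\rho^3\epsilon^{-2})$. With warm starts, the standard device of dividing the penalty function by $\rho$ lowers the power of $\bar\rho$ to two. Theorem 3.7 then limits any further improvement.

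**THEOREM 4.1.** *Let AF.1 hold, let $f$ be bounded below, and suppose that $\rho_k\le\bar\rho$ for all $k$ and*

$$\frac{f(x_0)-\inf f}{\rho_0}+|c(x_0)|-\inf|c|\le V.$$

(i) *Assume that $\epsilon\le L_g+\rho_0L_J$. Let each subproblem be solved by variant QR with $L=L_g+\rho_kL_J$, starting at the last point of the preceding subproblem. Then the total number of evaluations is at most*
$$1+2\bar\rho(L_g+\bar\rho L_J)V/\epsilon^2.$$

(ii) *Let $|\cdot|=\|\cdot\|_\infty$, and let the initial penalty parameter be $\bar\rho$. For all $L_J,V,\epsilon>0$ and $\delta\in(0,1)$, and every inner method that evaluates the point it returns, there is such a problem with $f=0$ that requires at least $\frac32\bar\rho^2L_JV/\epsilon^2$ evaluations with probability at least $1-\delta$.*

*Proof.* (i) The quantity $(f(x)-\inf f)/\rho+|c(x)|-\inf|c|$ is nonnegative and does not increase when $\rho$ is raised. By Lemma 2.1 and (2.1), each inner step reduces it by at least $\epsilon^2/(2\bar\rho(L_g+\bar\rho L_J))$. After the first evaluation, only inner steps require new evaluations.

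(ii) Apply Theorem 3.7(ii) with $L=\bar\rho L_J$ and $\Delta=\bar\rho V$, and divide the resulting map by $\bar\rho$. Unused variables may be appended to ensure that $m\le n$. Since $f=0$, we have $\Psi_\rho=\rho\theta$, so the parameter is never raised. The first subproblem alone has the stated cost. □

The problem in (ii) need not be feasible, which [4] permits. For $\bar\rho=\mathcal O(1/\epsilon)$, the value used in [4, Theorem 3.2(ii)], part (i) gives $\mathcal O(\epsilon^{-4})$ in place of $\mathcal O(\epsilon^{-5})$.

## 5. Discussion and conclusions.

For tests T1–T3, the elementary bound obtained by summing guaranteed decreases is the exact complexity of composite minimization. Memory, extrapolation, and randomization cannot lower it. For smooth problems, by contrast, a slightly longer gradient step already gives a smaller constant. The agreement between the smooth and composite cases found in [4] thus holds for the order in $\epsilon$ but fails for the leading constant.

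The proof of Lemma 3.6 uses only the fact that an answer is determined by the behavior of $c$ near the evaluation point. The lower bounds therefore remain valid if higher derivatives are supplied wherever they exist. They also hold for the number of rounds when $P$ points are evaluated in each round, since it suffices to multiply $d$ by $P$.

Our examples need high dimension, and the $\ell_\infty$ examples have exponentially many components. They also place all of the curvature in $c$ and measure it in a polyhedral norm. We have not determined the optimal constant for the Euclidean penalty or for a prescribed positive ratio $L_g/L$. For the unit-radius test T4, its position in $[3/2,2]$ remains open.

## REFERENCES

[1] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani, *The exact worst-case convergence rate of the gradient method with fixed step lengths for L-smooth functions*, Optim. Lett., 16 (2022), pp. 1649–1661.

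[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points* I, Math. Program., 184 (2020), pp. 71–120.

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim., 21 (2011), pp. 1721–1739.

[5] Y. Drori, *The exact information-based complexity of smooth convex minimization*, J. Complexity, 39 (2017), pp. 1–16.

[6] Y. Drori and A. Taylor, *On the oracle complexity of smooth strongly convex minimization*, J. Complexity, 68 (2022), 101590.

[7] D. Drusvyatskiy and C. Paquette, *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program., 178 (2019), pp. 503–558.

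[8] M. Gürbüzbalaban and M. L. Overton, *On Nesterov's nonsmooth Chebyshev–Rosenbrock functions*, Nonlinear Anal., 75 (2012), pp. 1282–1289.

[9] J. Li and S. Pan, *Optimal Oracle Complexity for Weakly Convex Optimization*, preprint, arXiv:2608.03246, 2026.

[10] Y. Nesterov, *Modified Gauss–Newton scheme with worst case guarantees for global performance*, Optim. Methods Softw., 22 (2007), pp. 469–483.

[11] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, 2016.

[12] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton Methods: Lower Complexity Bounds and Matching Algorithms for Nonlinear Systems*, preprint, arXiv:2612.00355, 2026.
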